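# Private Record Linkage without Blocking: Subquadratic protocols for every matching rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties with $n$ records each want to find all pairs that satisfy a public matching rule, and to learn nothing else. He, Machanavajjhala, Flynn and Srivastava asked for protocols that are correct, private and subquadratic. They obtained them for rules that admit good blocking, at the price of differentially private leakage. For general rules, the known ways to avoid quadratic communication need computational assumptions, and with two parties they need homomorphic tools.

We give polynomial-time protocols for *every* rule on $O(\log n)$-bit records, with perfect recall and simulation-based security against a semi-honest party.

1. With a dealer who distributes input-independent randomness and then leaves, matches can be counted with $n^{1+o(1)}$ bits and listed with $n^{3/2+o(1)}$ bits, including the dealer's messages. Security is perfect.
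2. With two helpers, listing takes $n^{1+o(1)}$ bits, again with perfect security.
3. With no third party, any oblivious transfer and any local pseudorandom generator of polynomial stretch give $n^{1+\eta}$ bits, for every $\eta>0$.

We also show that differentially private blocking cannot do this. For an explicit rule, it needs $(r-o(1))n^2$ secure comparisons to reach recall $r$. Our protocols are feasibility results: their local computation is polynomial but large.

## 1 Introduction

Hospitals, registries and statistical agencies often need to find the people who appear in two databases that share no identifier. They agree on a matching rule, which may combine several similarity tests or come from a trained classifier. Private record linkage (PRL) asks them to compute the matching pairs without exposing any other record.

Comparing all $n^2$ pairs securely solves the problem at quadratic cost. He et al. [12] asked for high recall, end-to-end privacy and subquadratic cost together, and concentrated on reducing the number of cryptographic operations. Their solution starts from a blocking scheme that already discards most pairs, and hides the bin sizes with noise. It satisfies a relaxed guarantee called DPRL.

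This leaves a basic question. Is subquadratic cost a property of special rules and relaxed privacy, or is it available for every rule with full privacy? We show that, for communication and cryptographic operations, it is available for every rule on short records. Our contributions are as follows.

- We prove that blocking fails for general rules, even if it is interactive and data dependent (Theorem 1). We also answer the question in [12] about locally private blocking. (§2)
- Adapting a recent construction of Ball, Podolskii and Prior [1], we split any degree-$D$ polynomial in $v$ variables between two uniformly random keys of length about $v^{O(\log^2 D)}$ (Theorem 2). (§3)
- We give a perfectly secure protocol with one offline dealer (Theorems 4–6). To our knowledge it is the first unconditional three-party protocol with subquadratic total communication for general rules. A second helper makes it near linear (Theorem 7). (§4.2, §4.3)
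- We remove the third party, using only oblivious transfer (OT) and a local pseudorandom generator (Theorem 8). When there are few matches, the cost is essentially that of exchanging the two encrypted databases. (§4.4)

We do not obtain subquadratic running time, which is impossible for general rules under a standard conjecture. We also do not obtain a two-party protocol from OT alone.

## 2 Problem Setting & Statement

### 2.1 The Linkage Problem for General Rules

Alice and Bob hold sets $D_A,D_B\subseteq\{0,1\}^\ell$ of public sizes at most $n$. By padding, we take $n$ to be a power of two and $\ell\ge\log n$. The rule $m:\{0,1\}^\ell\times\{0,1\}^\ell\to\{0,1\}$ is an arbitrary public table.

The matching pairs $D_A\Join_m D_B$ form a bipartite graph. Let $\mu$ be the number of its connected components that contain an edge. Then $\mu\le n$, and $\mu$ is at most the number of matches.

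- *Correctness.* Both parties output exactly $D_A\Join_m D_B$.
- *Privacy.* One party is corrupt and semi-honest. The view of Alice or Bob can be simulated from that party's input, the sizes and the output. The view of any other party can be simulated from the sizes.
- *Efficiency.* We count every bit sent, including preprocessing, and every cryptographic operation. Local computation must be polynomial when $\ell=O(\log n)$.

**Problem 1.** For every rule on $O(\log n)$-bit records, design a correct and private protocol with $o(n^2)$ communication and $o(n^2)$ cryptographic operations.

Two limits apply to any solution. Set disjointness forces $\Omega(n)$ communication [14]. Orthogonality is a matching rule, so under the randomized Strong Exponential Time Hypothesis no fixed $\gamma>0$ allows time $n^{2-\gamma}$ for all such rules [19].

### 2.2 Prior Work

| Method | Every rule | Full privacy | Subquadratic | No homomorphic assumption |
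|---|---|---|---|---|
| All pairs | ✓ | ✓ | ✗ | ✓ |
| Truth-table preprocessing | ✓ | ✓ | ✗ | ✓ |
| Fuzzy set intersection | ✗ | ✓ | ✓ | varies |
| Homomorphic methods | ✓ | ✓ | ✓ | ✗ |
| DP blocking | ✗ | ✗ | ✓ | ✓ |

*Table 1: Summary of prior approaches.*

#### 2.2.1 Information-Theoretic Methods

Beimel et al. [3] turn private information retrieval (PIR) into secure computation of arbitrary functions. With the PIR scheme of [1], one comparison costs $2^{O(\log^2\ell)}$ bits, but there are $n^2$ comparisons. Applying [1] to the whole databases gives $n^{O(\log n)}$ bits. Truth-table preprocessing [7] has near-linear online communication, but the dealer sends a table for each pair.

#### 2.2.2 Fuzzy Set Intersection

These protocols are efficient for particular metrics, usually under assumptions on how the records are spread [21, 22].

#### 2.2.3 Homomorphic Methods

Fully homomorphic encryption [9], homomorphic secret sharing [4, 5] and single-server PIR [15] all give near-linear communication for short records. With PIR, Bob tabulates the number of matches of each possible record, and Alice makes $n$ private lookups. Under Ring-LWE, doubly efficient PIR [17] also makes these lookups fast after polynomial preprocessing. No such two-party tool is known to follow from OT and a local generator. With an *online* third party, distributed point functions [10] give near-linear communication from one-way functions.

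#### 2.2.4 Differentially Private Blocking

A protocol satisfies $(\epsilon,\delta)$-DPRL [12] if replacing one non-matching record by another changes the probability of any event in the other party's view by at most a factor $e^\epsilon$ and an additive $\delta$. Our privacy requirement implies DPRL with $\epsilon=0$ and negligible $\delta$.

**Definition (Blocking protocol).** The parties exchange arbitrary messages. At times determined by the transcript they make an ideal comparison, to which each submits one of its own records or a dummy. The comparison returns the pair if it matches, and null otherwise. The output is empty unless some comparison succeeds.

This covers the protocols of [12] and their optimizations.

**Theorem 1.** *Let $q\in[n^4,2n^4]$ be prime. Let records lie in $\mathbb F_q^2$, with $m(a,b)=1$ exactly when $a_2+b_2=a_1b_1$. Suppose a blocking protocol satisfies $(\epsilon,\delta)$-DPRL against unbounded distinguishers, with $\epsilon=O(1)$ and $\delta=o(1/n)$. Suppose its expected recall is at least $r$ on every input with exactly one match. If it makes at most $K$ comparisons with probability $1-o(1)$ on uniformly random databases of size $n$, then $K\ge(r-o(1))n^2$.*

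The proof is in Appendix A.1.

He et al. also ask whether *locally* private blocking can be subquadratic. It cannot, for any rule that has a matching pair. Suppose each record is binned by an $\epsilon$-locally private map, and a fixed set of bin pairs is compared. Replacing both records of a pair changes its chance of being compared by at most a factor $e^{2\epsilon}$. So recall $r$ on one single-match input forces $e^{-2\epsilon}r|D_A||D_B|$ expected comparisons on every input.

## 3 Splitting a Polynomial

All our protocols use the following representation.

**Theorem 2.** *Let $v\ge D\ge2$, let $p>D^{100}$ be prime, and let $\mathbb F=\mathbb F_p$. There are*

- *an integer $s=(v\log p)^{O(\log^2D)}$ and a key set $Q=\{0,1\}^v\times\mathbb F^w$ with $w\le s$,*
- *a bijection $\pi_x:Q\to Q$ for each $x\in\{0,1\}^v$, and*
- *a map $c:Q\to\mathbb F^s$,*

*such that every $f:\{0,1\}^v\to\mathbb F$ of degree at most $D$ has maps $\alpha_f:Q\to\mathbb F$ and $C_f:Q\to\mathbb F^s$ with*
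$$f(x)=\alpha_f(\tau)+\big\langle c(\tau),\,C_f(\pi_x(\tau))\big\rangle\qquad\text{for all }x,\tau.\tag{1}$$
*The maps $(x,\tau)\mapsto\pi_x(\tau)$ and $c$ have circuits of size $\mathrm{poly}(s)$. Given the coefficients of $f$, one can evaluate $\alpha_f$ and $C_f$ in time $(2v/D)^{O(D)}\mathrm{poly}(s)$.*

If $\tau$ is uniform, so is $\rho=\pi_x(\tau)$. Either key alone therefore hides $x$.

The form of (1) and the method of proof are due to Ball, Podolskii and Prior [1]. They treat $D=v$, over a prime selected by their construction, and obtain the better size $2^{O(\log^2v)}$. We need two further features. The prime must be large enough to count matches exactly, and the exponent of $v$ must depend only on $D$. For comparison, interpolation-based two-server schemes have an exponent linear in $D$ [20]. Appendix A.2 gives a complete proof.

For the unconditional protocols, take $v=D=\ell+1$. The extra bit encodes a dummy record that matches nothing. Choose $p$ between $\max(n^2,v^{100})$ and twice that value, so that $s=2^{O(\log^3\ell)}$. Let $N=2^v$, and let $e_a\in\mathbb F^N$ be the unit vector of record $a$. Applying (1) to the indicator function of each record gives
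$$e_a=\alpha(\tau)+C(\rho)\,c(\tau),\qquad \rho=\pi_a(\tau).\tag{2}$$
Here $\alpha(\tau)\in\mathbb F^N$ and $C(\rho)\in\mathbb F^{N\times s}$ are computable in time $2^{O(\ell)}$. We write $W$ for the $N\times N$ matrix of the rule.

## 4 Protocols for General Rules

We first reduce listing to counting, and then give the protocols.

### 4.1 Search & Clean

Each party stores its records in a uniformly random order. A position is *live* if it holds a record that has not been published. Suppose that $\mathrm{Count}(I,J)$ tells both parties how many live pairs in $I\times J$ match.

> **Algorithm 1: Search$(I,J)$**, first called on $I=J=[n]$.
> 1. If $\mathrm{Count}(I,J)=0$, return.
> 2. If $|I|>1$, halve $I$ and $J$, search the four quadrants in turn, and return.
> 3. Otherwise publish the two records. While either party has a live record matching a published record of the other, it publishes the first such record and its position.
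>
> Finally, output all matching pairs among the published records.

Step 3 is the greedy match & clean step of [12]. It makes the cost depend on $\mu\le n$ even when there are many more matches.

**Lemma 3.** *Algorithm 1 outputs exactly $D_A\Join_mD_B$. At depth $t\ge1$ it calls Count at most $\min(4^t,4\mu)$ times. Each party can perfectly simulate all counts and publications from its input, the sizes and the output.*

*Proof.* Step 3 publishes exactly one connected component. A match that stayed live to the end would make the count positive at its own leaf and all ancestors, so it would be published. Hence every match is output.

A call with a positive count executes Step 3 somewhere in its subtree. Otherwise the live positions would not change, and a positive count would pass down to a leaf. So each depth has at most $\mu$ positive calls, and each has four children.

The other party's matching records occupy uniformly random distinct positions. Once the simulator samples these, it knows every matching pair of positions, and the run is determined. ∎

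### 4.2 Dealer Protocol

#### 4.2.1 Algorithm Description

To count matches between $a_1,\dots,a_g$ and $b_1,\dots,b_g$, put $X=\sum_ie_{a_i}$ and $Y=\sum_je_{b_j}$. Positions that are not live contribute the dummy record. The count is $X^\top WY$.

By (2), $X$ is a vector $X_0$ that is independent of the records, plus a vector in a low-dimensional space that Bob may safely know. The same holds for $Y$. The only expensive term is then $X_0^\top WY_0$. It is one field element, and the dealer can compute it before the databases exist.

> **Algorithm 2: Count with a dealer.**
>
> *Dealer.* Sample independent uniform $\tau_i,\tau'_j\in Q$ and $r_i,r'_j\in\mathbb F^s$ for $i,j\le g$. Put $X_0=\sum_i\alpha(\tau_i)$ and $Y_0=\sum_j\alpha(\tau'_j)$. Sample $z_A,z_B$ uniformly subject to
> $$z_A+z_B=X_0^\top WY_0-\sum_i\langle c(\tau_i),r_i\rangle-\sum_j\langle c(\tau'_j),r'_j\rangle.$$
> Give all $\tau_i$, all $r'_j$ and $z_A$ to Alice. Give all $\tau'_j$, all $r_i$ and $z_B$ to Bob.
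>
> 1. Alice sends $\rho_i=\pi_{a_i}(\tau_i)$. Bob sends $\rho'_j=\pi_{b_j}(\tau'_j)$.
> 2. Bob sends $U_i=C(\rho_i)^\top WY+r_i$. Alice sends $V_j=C(\rho'_j)^\top W^\top X_0+r'_j$.
> 3. Alice announces $z_A+\sum_i\langle c(\tau_i),U_i\rangle$. Bob announces $z_B+\sum_j\langle c(\tau'_j),V_j\rangle$. Both output the sum.

The dealer's package depends on $g$, but not on which records it will be used for. In advance, the dealer sends $\min(4^t,4n)$ independent packages of size $g=n/2^t$ for each $0\le t\le\log n$. The parties then run Algorithm 1 with a fresh package for each call.

#### 4.2.2 Correctness Analysis

**Theorem 4.** *The Dealer Protocol always outputs $D_A\Join_mD_B$.*

*Proof.* By (2), $\sum_iC(\rho_i)c(\tau_i)=X-X_0$ and $\sum_jC(\rho'_j)c(\tau'_j)=Y-Y_0$. The pads cancel in Step 3, leaving
$$X_0^\top WY_0+(X-X_0)^\top WY+X_0^\top W(Y-Y_0)=X^\top WY.$$
Since $p>n^2$, this is the exact count. By Lemma 3, the packages suffice and the output is correct. ∎

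#### 4.2.3 Privacy Analysis

**Theorem 5.** *The Dealer Protocol is perfectly private.*

*Proof.* The dealer receives nothing. Fix the inputs to one call of Algorithm 2. The variables $\tau,r',z_A,\tau',r$ are independent and uniform. Alice sees the first three, together with $\rho'$, $U$ and Bob's announcement.

For fixed $\tau$, the map $(\tau',r)\mapsto(\rho',U)$ is a bijection. So everything she receives before the announcement is jointly uniform. The announcement equals the count minus her own announcement. Her view can therefore be sampled from her input and the count.

The same argument applies to Bob, with $z_B$ as the free uniform share. Packages are independent, so the calls can be simulated in order from their counts. Lemma 3 supplies these counts. ∎

#### 4.2.4 Efficiency Analysis

**Theorem 6.** *Let $\Lambda=2^{O(\log^3\ell)}$. Counting all matches takes $n\Lamb da$ bits in total. For listing, Alice and Bob exchange $n\sqrt{1+\mu}\,\Lambda$ bits and the dealer sends $n^{3/2}\Lambda$ bits. Local time is $n^{3/2}2^{O(\ell)}$.*

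*Proof.* A call of size $g$ costs $g\Lambda$ bits, including its package, and time $g\,2^{O(\ell)}$. By Lemma 3, the sizes of all calls sum to at most
$$n+\sum_{t\ge1}\min(4^t,4\mu)\frac n{2^t}=O\big(n\sqrt{1+\mu}\big).$$
The dealer's cost is the same sum with $\mu=n$. Publications cost $O(n\ell)$ bits. ∎

For $\ell=O(\log n)$ we have $\Lambda=n^{o(1)}$ and polynomial time. No cryptographic operation is used beyond private channels. If an upper bound $\bar\mu$ on $\mu$ is public, the dealer needs to send only $n\sqrt{1+\bar\mu}\,\Lambda$ bits.

### 4.3 Two Helpers

The factor $\sqrt\mu$ arises because Algorithm 2 returns a single number. With helpers Carol and Dave, Alice can learn the number of matches of each of her records at once.

**Theorem 7.** *With two helpers, linkage can be solved with perfect correctness, perfect privacy, $n\,2^{O(\log^3\ell)}$ bits of communication and local time $n\,2^{O(\ell)}$.*

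*Proof.* The protocol has four steps.

1. Bob samples uniform $\tau'_j$ and puts $\rho'_j=\pi_{b_j}(\tau'_j)$. He splits $c(\tau'_j)=c_j^1+c_j^2$ at random. He sends $(\rho'_j,c^1_j)$ to Alice, $(\rho'_j,c^2_j)$ to Carol, and $\tau'_j$ to Dave. Define $Y_0=\sum_j\alpha(\tau'_j)$ and $Y_k=\sum_jC(\rho'_j)c^k_j$ for $k=1,2$. Then $Y=Y_0+Y_1+Y_2$.
2. Alice samples uniform $\tau_i$. She sends $\tau_i$ to both helpers and $\rho_i=\pi_{a_i}(\tau_i)$ to Bob.
3. Bob samples uniform $r_i\in\mathbb F^s$ and $t_i\in\mathbb F$. He sends $(r_i,t_i)$ to Carol, $t_i$ to Dave, and $U_i=C(\rho_i)^\top W(Y_0+Y_2)+r_i$ to Alice.
4. Carol sends Alice $\alpha(\tau_i)^\top WY_2-\langle c(\tau_i),r_i\rangle+t_i$. Dave sends her $\alpha(\tau_i)^\top WY_0-t_i$.

Alice adds the last two values to $\langle c(\tau_i),U_i\rangle+e_{a_i}^\top WY_1$. By (2), the result is $e_{a_i}^\top WY$, the number of matches of $a_i$. She sends Bob her matching records in sorted order, and he replies with his.

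In Steps 1–4, each of Bob, Carol and Dave receives jointly uniform values. So does Alice, except for Carol's messages. These are determined by the rest of her view and her match counts, which the output reveals. The final exchange is also a function of the output. Each record accounts for $O(s\log p+\ell)$ bits. ∎

### 4.4 Seed Protocol

We now return to two parties. We use the following standard assumption [13].

**Assumption (Local generator).** For some $\gamma>0$, there is an efficiently constructible pseudorandom generator from $k$ to $k^{1+\gamma}$ bits in which each output bit depends on $O(1)$ seed bits.

For a constant $E$, compose the generator with itself $O(\log E)$ times. This gives a generator $G$ with $k^E$ outputs, each depending on at most $d=E^{O(1)}$ seed bits. We take $n$ to be polynomially related to the security parameter.

We also use the fact that, given ideal OT, a Boolean circuit can be evaluated with perfect semi-honest security using $O(1)$ OTs and bits per gate [11].

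#### 4.4.1 Algorithm Description

Let $\ell\le C_0\log n$, and fix a large constant $E$. Put $k=\lceil n^{1/E}\rceil$, and choose a prime $p\in(n^2,2n^2]$.

> **Algorithm 3: Setup.**
> 1. Alice samples a uniform $k\times\ell$ bit matrix. She applies $G$ to each column and keeps $n$ rows. She sends $\hat a_i$, the XOR of $a_i$ with row $i$ of the result. Bob sends $\hat b_j$ in the same way.
> 2. Each party cuts every row of its seed matrix into $\lceil C_0E\rceil$ nearly equal pieces, and encodes each piece by the indicator vector of its value. Let $x\in\{0,1\}^v$ consist of both parties' encodings.
> 3. Alice samples a uniform $\tau\in Q$. A secure circuit evaluation gives $\rho=\pi_x(\tau)$ to Bob.

Each piece has at most $(\log n)/E+1$ bits, so $v=O(n^{2/E})$.

Given $\hat a_i$ and $\hat b_j$, the value $m(a_i,b_j)$ is a public function of at most $2d$ seed rows. Expand this function as a sum over the possible values of those rows. Each term is a product of at most $D=2d\lceil C_0E\rceil$ coordinates of $x$. Step 3 uses Theorem 2 with these values of $v$, $D$ and $p$; its hypotheses hold for large $n$.

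Summing over live pairs, we get $\mathrm{Count}(I,J)=f(x)$ for a public polynomial $f$ of degree at most $D$. To evaluate it, Alice computes $\alpha_f(\tau)$ and $c(\tau)$, and Bob computes $C_f(\rho)$. A secure circuit evaluation then reveals only the right side of (1). The parties run Algorithm 1 in this way, using the same keys $\tau,\rho$ throughout.

#### 4.4.2 Analysis

**Theorem 8.** *Assume a local generator, and fix $C_0,\eta>0$. For every rule with $\ell\le C_0\log n$, there is a polynomial-time two-party protocol, given ideal OT, that is perfectly correct and computationally private. It generates $2n\ell$ pseudorandom bits and uses $O((1+\mu)n^\eta)$ bit OTs. Apart from the matching records and their positions, it sends at most*
$$2n\ell+O\big((1+\mu)n^\eta\big)\ \text{bits}.$$

*Proof.* Correctness follows from (1), the bound $p>n^2$, and Lemma 3.

For privacy, replace the circuit evaluations by ideal calls. Bob then receives $\hat a$, the key $\rho$, the counts and the publications. The key is uniform and independent of the rest, because $\pi_x$ is a bijection. The counts and publications do not depend on either seed.

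A reduction that knows the databases can therefore produce Bob's view from Alice's generator outputs, without her seeds. By a hybrid argument over the $\ell$ columns, $\hat a$ may be replaced by an independent uniform string. Lemma 3 simulates what remains. The argument for Alice is the same, except that $\tau$ is her own randomness.

For efficiency, we have $D=E^{O(1)}$, and hence
$$s=(v\log p)^{O(\log^2D)}=n^{O(\log^2E/E)}.$$
Choose $E$ so that each secure circuit has size at most $n^\eta/\log n$. By Lemma 3 there are at most $2+4\mu\log n$ such circuits. The coefficients of each $f$ can be computed in time $\mathrm{poly}(n)\,2^{2d\ell}$. Since $d$ and $D$ are constants, all local computation is polynomial. ∎

Replacing ideal OT by any semi-honest OT protocol, run with a small power of $n$ as its security parameter, gives a plain two-party protocol with $n^{1+\eta}$ communication.

The local phase uses the wiring of $G$ to build the polynomials $f$. We count this as plaintext work. The communication bound does not depend on that convention.

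#### 4.4.3 Longer Records

Suppose that public-coin sketches of $O(\log n)$ bits determine $m(a,b)$ with error at most $1/(10n^2)$ for each input pair. Run $\log^2n$ independent copies of Algorithm 3 on sketches. For each count, take the majority of the copies inside the secure circuit, and use the true records in Step 3 of Algorithm 1.

Each copy is correct on all pairs with probability at least $0.9$. So, except with negligible probability, every count is correct and the simulation above applies.

This covers Hamming distance in any polynomial dimension, provided each distance is at most $\theta$ or at least $(1+\gamma)\theta$ for a constant $\gamma>0$ [16]. Apart from the sketching coins and the matching records, the communication is $n^{1+\eta}$ however small $\gamma$ is.

## 5 Evaluation

We report no experiments, because the constants in Theorem 2 are too large for practical use. Table 2 compares asymptotic costs for arbitrary rules on $O(\log n)$-bit records.

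| Protocol | Resources | Counting | Listing |
|---|---|---|---|
| Pairwise use of [1, 3] | ideal OT or a dealer | $n^{2+o(1)}$ | $n^{2+o(1)}$ |
| Dealer Protocol | one offline dealer | $n^{1+o(1)}$ | $n^{3/2+o(1)}$ |
| Theorem 7 | two helpers | $n^{1+o(1)}$ | $n^{1+o(1)}$ |
| Seed Protocol | OT, local generator | $(2+o(1))n\ell$ | $n^{1+\eta}$ |

*Table 2: Worst-case total communication, in bits. With two helpers, counting uses one of them as the dealer.*

## 6 Related Work

Wei and Kerschbaum [18] remove the differentially private leakage from linkage based on locality-sensitive hashing. Their protocol still needs a rule that such hashing can block.

Several of our steps have precedents. Dealers that supply input-independent randomness go back to Beaver [2]. Emulating a PIR client by secure computation, and decomposing a function along both inputs, are ideas of Beimel et al. [3]. Theorem 7 combines a three-party point function, a primitive studied in [1, 6], with two-server retrieval. Evaluating a low-degree generator homomorphically on a shared seed is the approach of Boyle et al. [4]. In the Seed Protocol that evaluation is information-theoretic, which is possible because the exponent in Theorem 2 grows more slowly than any power of the degree.

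## 7 Conclusion

For records of $O(\log n)$ bits, exact and fully private linkage has subquadratic communication for every matching rule. One offline dealer suffices unconditionally, and two parties suffice given OT and a local generator. Differentially private blocking cannot match this.

Three questions remain open. Can two parties achieve $n^{2-\Omega(1)}$ communication from ideal OT alone? Can a single dealer support listing at near-linear cost? Can exact rules on long records be handled in polynomial time without homomorphic assumptions?

## References

1. M. Ball, V. Podolskii, M. Prior. Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.
2. D. Beaver. Commodity-based cryptography. STOC 1997.
3. A. Beimel, Y. Ishai, R. Kumaresan, E. Kushilevitz. On the cryptographic complexity of the worst functions. TCC 2014.
4. E. Boyle, G. Couteau, N. Gilboa, Y. Ishai, L. Kohl, P. Scholl. Efficient pseudorandom correlation generators: Silent OT extension and more. CRYPTO 2019.
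5. E. Boyle, N. Gilboa, Y. Ishai. Breaking the circuit size barrier for secure computation under DDH. CRYPTO 2016.
6. E. Boyle, N. Gilboa, Y. Ishai, V. Kolobov. Information-theoretic distributed point functions. ITC 2022.
7. G. Couteau. A note on the communication complexity of multiparty computation in the correlated randomness model. EUROCRYPT 2019.
8. W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
9. C. Gentry. Fully homomorphic encryption using ideal lattices. STOC 2009.
10. N. Gilboa, Y. Ishai. Distributed point functions and their applications. EUROCRYPT 2014.
11. O. Goldreich. *Foundations of Cryptography*, Vol. 2, Chapter 7. 2004.
12. X. He, A. Machanavajjhala, C. Flynn, D. Srivastava. Composing differential privacy and secure computation: A case study on scaling private record linkage. CCS 2017.
13. Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography with constant computational overhead. STOC 2008.
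14. B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. SIAM J. Discrete Math., 1992.
15. E. Kushilevitz, R. Ostrovsky. Replication is not needed: Single database, computationally-private information retrieval. FOCS 1997.
16. E. Kushilevitz, R. Ostrovsky, Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. STOC 1998.
17. W.-K. Lin, E. Mook, D. Wichs. Doubly efficient private information retrieval and fully homomorphic RAM computation from Ring LWE. STOC 2023.
18. R. Wei, F. Kerschbaum. Cryptographically secure private record linkage using locality-sensitive hashing. PVLDB 17, 2023.
19. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci., 2005.
20. D. Woodruff, S. Yekhanin. A geometric approach to information-theoretic private information retrieval. CCC 2005.
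21. X. Yang, M. Hao, C. Weng, R. Deng, Y. Wen, T. Zhang. Efficient fuzzy private set intersection from secret-shared OPRF. arXiv:2604.14909, 2026.
22. X. Yang, M. Hao, Y. Jia, C. Weng, Y. Wen, T. Zhang. Efficient fuzzy PSI under one-sided assumptions. arXiv:2608.17770, 2026.

## A Theorems & Proofs

### A.1 Theorem 1 (Limitations of Blocking)

**The rule.** Its matrix $W$ has $q$ ones in each row and column. Two distinct rows share one 1 if their first coordinates differ, and none otherwise. So $WW^\top$ equals $qI$, plus the all-ones matrix, minus a positive semidefinite matrix. Hence $W$ has norm at most $\sqrt q$ on vectors of sum zero. For a uniform matching pair $(a,b)$ and functions $f,g\ge0$, it follows that
$$\mathbb E[f(a)g(b)]\le \mathbb Ef\,\mathbb Eg+q^{-1/2}\big(\mathbb Ef^2\,\mathbb Eg^2\big)^{1/2}.\tag{3}$$

**Two distributions.** Under $\Pr_0$, the lists $A$ and $B$ each consist of $n$ independent uniform records. Under $\Pr_1$, we also choose uniform positions $i,j$ and make $(a_i,b_j)$ a uniform matching pair. Given $i,j$, the density of $\Pr_1$ relative to $\Pr_0$ is $q\,m(a_i,b_j)$.

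Repeated records and unplanted matches occur with probability at most $\xi=O(n^2/q)$. We choose $\xi$ to cover one resampled record as well. On lists with repeats, the parties may behave in any fixed way.

**The silent run.** Consider the run in which every comparison returns null. It agrees with the real run up to the first successful comparison. Treat public coins as messages. A transcript prefix $\pi$ then has probability $p_A(\pi|A)\,p_B(\pi|B)$. Let $P_A(\pi)$ and $P_B(\pi)$ be the averages of these factors over uniform lists.

Put $L=2e^\epsilon$. Call Alice *exposed* at $\pi$ if, for some $i$,
$$p_A(\pi|A)>L\cdot\mathbb E_{a'}\,p_A(\pi|A^{i\leftarrow a'}).$$
Define exposure for Bob in the same way.

**Exposure is rare under $\Pr_0$.** Let $S_i$ be the event that this inequality holds for $i$ at some prefix. Let $\Pr'$ sample $A,B$ as before, but generate the transcript with $a_i$ resampled. Summing over the first prefix at which the inequality holds gives $\Pr_0[S_i]\ge L\Pr'[S_i]$.

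On the other hand, DPRL gives $\Pr_0[S_i]\le e^\epsilon\Pr'[S_i]+\delta+\xi$. Hence $\Pr_0[S_i]\le2(\delta+\xi)$. Each party is therefore exposed with probability at most $2n(\delta+\xi)$.

**Exposure is rare under $\Pr_1$.** At the first exposure, only the sender of the last message is exposed. Suppose this is Alice. Then
$$p_B(\pi|B)\le L\,\mathbb E_{b'}p_B(\pi|B^{j\leftarrow b'}).$$
The right side does not depend on $b_j$, and $q\,m(a_i,b_j)$ averages to 1 over $b_j$. So the $\Pr_1$-probability that Alice is exposed first is at most $L$ times her exposure probability under $\Pr_0$. In total, exposure has probability at most $4nL(\delta+\xi)=o(1)$.

**Comparisons without exposure.** Fix a prefix $\pi$ at which a comparison occurs. Put
$$f(a)=\sum_i\mathbb E\big[\mathbf 1_{\text{Alice not exposed at }\pi}\;p_A(\pi|A)\,\Pr[\text{she submits position }i\mid\pi,A]\;\big|\;a_i=a\big],$$
and define $g$ in the same way for Bob. Then $\mathbb Ef\le P_A(\pi)$ and $f\le nLP_A(\pi)$, with the same bounds for $g$ in terms of $P_B(\pi)$. By (3), the $\Pr_1$-probability of reaching $\pi$ without exposure and submitting the planted pair is at most
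$$n^{-2}\big(1+nL/\sqrt q\big)P_A(\pi)P_B(\pi).$$
Summed over the first $K$ comparisons, this is at most $(1+o(1))K/n^2$.

For a prefix at which comparison $K+1$ occurs, repeat the calculation with the submission probability replaced by $1/n$. Now $f\le LP_A(\pi)$. So the $\Pr_1$-probability of reaching that comparison without exposure is at most $1+L/\sqrt q$ times the $\Pr_0$-probability of reaching it. The latter is $o(1)$.

Finally, the recall assumption says that the silent run submits the planted pair with $\Pr_1$-probability at least $r-o(1)$. Therefore $r\le(1+o(1))K/n^2+o(1)$. ∎

### A.2 Theorem 2 (Splitting a Polynomial)

Masked copies, flat extensions and repeated reduction of the Fourier degree all come from [1]. So does the use of small blocks of coordinates, which appears there in a characteristic-two variant.

#### A.2.1 A Flat Extension on Several Copies

**Lemma 9.** *Let $g$ be a polynomial over $\mathbb F$ in $H$ variables, of degree at most $\Delta$. Let $1\le r\le\Delta$ and $p>4\Delta$, and put $\nu=\lceil3\Delta/r\rceil$. There is a polynomial $P(y^1,\dots,y^r)$ of total degree at most $4\Delta$, and of degree at most $\nu$ in each vector $y^k$, with the following property. For every $\gamma\in\{\pm1\}^H$, every monomial in $\eta$ of*
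$$P(\gamma+\eta^1,\dots,\gamma+\eta^r)-g(\gamma)$$
*involves at least $r/4$ of the vectors $\eta^k$.*

*Proof.* Apply the formal series $\varphi_t(y)=y\,(1+t(y^2-1))^{-1/2}$ to each coordinate. Its coefficients lie in $\mathbb Z[1/2]$, so it is defined over $\mathbb F$. Write $g(\varphi_t(y))=\sum_kt^kg_k(y)$. The polynomial $g_k$ has degree at most $\Delta+2k$. It lies in the $k$-th power of the ideal generated by the $y_i^2-1$.

At $y=\gamma+\eta$ we have $y_i^2=(1+\gamma_i\eta_i)^2$. So $\varphi_1(y)=\gamma$ as a power series in $\eta$, and $g_k(\gamma+\eta)$ has no terms of degree below $k$. Thus $\tilde g=g_0+\dots+g_\Delta$ has degree at most $3\Delta$, and
$$\tilde g(\gamma+\eta)=g(\gamma)+(\text{terms of degree above }\Delta\text{ in }\eta).\tag{4}$$

Note that $3\Delta\le r\nu\le4\Delta$. With $t_0=t_1+\dots+t_r$, define
$$P(y^1,\dots,y^r)=\frac{(\nu!)^r}{(r\nu)!}\,\big[(t_1\cdots t_r)^\nu\big]\ \ t_0^{\,r\nu}\,\tilde g\Big(\sum_kt_ky^k/t_0\Big),$$
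where the brackets extract a coefficient from the polynomial that follows them. The degree bounds hold because each $y^k$ is multiplied by $t_k$.

Now substitute $y^k=\gamma+\eta^k$. By (4), the constant term is $g(\gamma)$, and all other terms have degree above $\Delta$. Each $\eta^k$ contributes degree at most $\nu$. So each such term involves more than $\Delta/\nu\ge r/4$ of the vectors. ∎

#### A.2.2 Parameters and Keys

Put $R=\lceil32\ln D\rceil$, $D_j=(31/32)^jD$ and $\Delta_j=4^jD$. Then $D_R\le1$ and $\Delta_R\le D^{48}$, so $p>\Delta_R^2$. Put $h=\lceil\log_2(\Delta_R+1)\rceil$ and $b=8h$. Both are $O(\log D)$.

Fix a matrix $\Gamma\in\mathbb F_2^{h\times b}$ such that $\omega^\top\Gamma$ has weight at least $b/4$ for every $\omega\ne0$. By Hoeffding's inequality [8], a random matrix fails with probability at most $2^he^{-b/8}<1$. Choosing rows greedily finds such a matrix in time $2^{O(b)}$. For $B\subseteq[v]$ of size $b$ and $u\in\{0,1\}^v$, write $z_B=\Gamma u_B$.

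Fix an injection $\zeta:\mathbb F_2^h\to\mathbb F\setminus\{0\}$. By Lagrange interpolation at zero, there are weights $\lambda(z)$ such that the functions $\psi_e=\lambda\zeta^e$ satisfy
$$\sum_z\psi_0(z)=1,\qquad \sum_z\psi_e(z)=0\quad(1\le e\le\Delta_R).\tag{5}$$

The key $\tau$ starts with a string $u\in\{0,1\}^v$, and $\rho$ starts with $u\oplus x$. Put $\gamma^{(0)}_i=(-1)^{u_i\oplus x_i}$ and $H_0=v$.

At stage $j<R$ we have a vector $\gamma^{(j)}\in\{\pm1\}^{H_j}$ determined by $\rho$. For every $b$-set $B$ and every $\sigma\in\mathbb F_2^h$, the key $\tau$ contains a vector $y^{B,\sigma}\in\mathbb F^{H_j}$, and $\rho$ contains a vector $\beta^{B,\sigma}\in\mathbb F^{H_j}$. These vectors are new at each stage, and are related by
$$y^{B,\sigma}=\gamma^{(j)}+\zeta(z_B+\sigma)\,\beta^{B,\sigma}.\tag{6}$$
Let $\gamma^{(j+1)}$ consist of $\gamma^{(j)}$ and the binary digits of these $\beta$'s, written as signs. Each entry of each $\beta$ is then an affine function of $\gamma^{(j+1)}$.

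Since $\zeta\ne0$, equation (6) can be solved in either direction, stage by stage. This defines the bijection $\pi_x:\tau\mapsto\rho$. We have $H_{j+1}\le H_j(1+v^b2^h\lceil\log_2p\rceil)$. The keys therefore have length $(v\log p)^{O(\log^2D)}$, and $\pi_x(\tau)$ has a circuit of size polynomial in this bound.

#### A.2.3 Degree Reduction

Write $\chi_T(u)=(-1)^{\sum_{i\in T}u_i}$. We show by induction on $j$ that
$$f(x)=\alpha^{(j)}(\tau)+\sum_T\chi_T(u)\,g^{(j)}_T\big(\gamma^{(j)}\big).\tag{7}$$
Here the sum is over sets with $|T|\le D_j$ or $|T|<b$. Each $g_T^{(j)}$ is a polynomial of degree at most $\Delta_j$ whose coefficients depend on $f$ but not on $x$ or $\tau$.

For $j=0$, use the Fourier expansion of $f$. Take $\alpha^{(0)}=0$ and $g^{(0)}_T(\gamma)=\hat f(T)\prod_{i\in T}\gamma_i$.

For the inductive step, keep the terms with $|T|<b$. For any other $T$, put $r=\lfloor|T|/b\rfloor$, so that $1\le r\le\Delta_j$. Fix disjoint $b$-sets $B_1,\dots,B_r\subseteq T$. Let $P$ be given by Lemma 9 for $g=g_T^{(j)}$ and $\Delta=\Delta_j$. Define
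$$\mathrm{Est}_T=\sum_{\sigma_1,\dots,\sigma_r}\ \prod_{k=1}^r\lambda(z_{B_k}+\sigma_k)\cdot P\big(y^{B_1,\sigma_1},\dots,y^{B_r,\sigma_r}\big).$$
This is a function of $\tau$ alone.

For $e\in\{0,\dots,\nu\}^r$, let $P_e(\gamma,\eta)$ be the part of $P(\gamma+\eta^1,\dots,\gamma+\eta^r)$ that is homogeneous of degree $e_k$ in each $\eta^k$. Let $K(e)=\{k:e_k>0\}$. Substitute (6), and write $\gamma=\gamma^{(j)}$. For $k\notin K(e)$, the sum over $\sigma_k$ equals 1 by (5). Lemma 9 then gives
$$\mathrm{Est}_T=g_T^{(j)}(\gamma)+\sum_{e:\,|K(e)|\ge r/4}\ \ \sum_{(\sigma_k)_{k\in K(e)}}\ \prod_{k\in K(e)}\psi_{e_k}(z_{B_k}+\sigma_k)\cdot P_e\big(\gamma,(\beta^{B_k,\sigma_k})_{k\in K(e)}\big).\tag{8}$$

For $k\in K(e)$ we have $1\le e_k\le\Delta_R$, so $\psi_{e_k}$ has sum zero by (5). Its Fourier expansion on $\mathbb F_2^h$ thus has no constant term. By the choice of $\Gamma$, the factor $\psi_{e_k}(z_{B_k}+\sigma_k)$ is a linear combination of characters $\chi_S(u)$ with $S\subseteq B_k$ and $|S|\ge b/4$.

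Multiply (8) by $\chi_T(u)$. The blocks are disjoint subsets of $T$, and $rb\ge|T|/2$. So every character in the error term has degree at most
$$|T|-\frac r4\cdot\frac b4\le\frac{31}{32}|T|\le D_{j+1}.$$
Its coefficient is a fixed polynomial of degree at most $4\Delta_j$ in $\gamma^{(j)}$ and the $\beta$'s, and hence in $\gamma^{(j+1)}$. Add $\chi_T(u)\,\mathrm{Est}_T$ to $\alpha^{(j)}$, and subtract the error term from the sum in (7). Doing this for every such $T$ proves (7) for $j+1$.

After $R$ stages, only sets with $|T|<b$ remain. Identity (1) follows with
$$\alpha_f=\alpha^{(R)},\qquad c(\tau)=\big(\chi_T(u)\big)_{|T|<b},\qquad C_f(\rho)=\big(g_T^{(R)}(\gamma^{(R)})\big)_{|T|<b}.$$
These vectors have length at most $(v+1)^b$, and we pad them with zeros to length $s$.

#### A.2.4 Running Time

We never expand the polynomials. We evaluate them recursively at arbitrary field points.

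One value of $\tilde g$ is obtained from $\Delta^2+1$ values of $g$: truncate $\varphi_t$ after $t^\Delta$ and interpolate in $t$. One value of $P$ is obtained from $(r\nu+1)^r$ values of $\tilde g$, by interpolating on the grid $t_k\in\{1,\dots,r\nu+1\}$. On this grid $0<t_0<p$, so division by $t_0$ is allowed. The parts $P_e$ are obtained from $(\nu+1)^r$ values of $P$, by rescaling the $\eta^k$.

We have $r\nu+1\le2^h$ and $hr\le|T|$. So each grid, each sum over the $\sigma_k$, and each character expansion has at most $2^{|T|}$ terms. At stage $j$, at most $(2v/D_j)^{O(D_j)}$ sets $T$ are processed.

Let $\mathcal T_j$ be the time needed to evaluate all the $g^{(j)}_T$ at one point. Then $\mathcal T_0\le(2v/D)^{O(D)}\mathrm{poly}(s)$, and
$$\mathcal T_{j+1}\le(2v/D_j)^{O(D_j)}\,D^{O(1)}\big(\mathcal T_j+\mathrm{poly}(s)\big).$$
The $D_j$ decrease geometrically, so $\sum_jD_j\log(2v/D_j)=O(D\log(2v/D))$. Also $D^{O(R)}\le\mathrm{poly}(s)$, taking $s$ equal to its stated upper bound. Hence $\mathcal T_R=(2v/D)^{O(D)}\mathrm{poly}(s)$. The same bound covers all the values $\mathrm{Est}_T$, and therefore $\alpha_f$. ∎
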